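\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\LL}{\mathcal L}
\newcommand{\V}{\mathcal V}
\newcommand{\mm}{\mathbf m}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Existence of $\alpha$-permanental processes:\\
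undecidability for complex kernels, and a finite\\
criterion for real kernels when $\alpha>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For every rational $\alpha>0$, no algorithm decides whether a matrix with entries in $\Q(i)$, of a fixed large size, is the kernel of an $\alpha$-permanental point process. For every real $\alpha>0$, the complex kernels of such processes on a large finite space do not form a semialgebraic set. Both statements hold for real kernels when $\alpha$ lies in an explicit interval containing $9/5$. In contrast, for real kernels and $\alpha>2$, existence implies infinite divisibility, and on a finite space it can be checked in finitely many steps.
\end{abstract}

\noindent{\bf Keywords:} $\alpha$-permanental process, $\alpha$-determinant, multivariate negative binomial distribution, infinite divisibility, Hilbert's tenth problem.

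\medskip
\noindent{\bf AMS subject classifications:} 60G55, 60E07, 15A15, 03D35.

\section{Introduction}

The known general criteria for the existence of an $\alpha$-permanental process, $\alpha>0$, involve infinitely many inequalities.

Vere-Jones \cite{VJ} gave such a criterion on a finite space, and Shirai and Takahashi \cite{ST} constructed the processes on general spaces. Maunoury \cite[Theorem 1]{M} obtained a necessary and sufficient condition on a general space: a Fredholm determinant inequality, together with the non-negativity of the $\alpha$-determinants of all orders of an auxiliary kernel. In \cite[Remark 2]{M} he left open whether, on a finite space, some equivalent condition can be checked in finitely many steps. Kogan, Marcus and Rosen \cite{KMR} had pointed out the same difficulty for permanental vectors.

Infinite divisibility is better understood. It was studied by Griffiths \cite{G}, Griffiths and Milne \cite{GM}, Bapat \cite{Bap} and Eisenbaum and Kaspi \cite{EK}. Eisenbaum and Maunoury \cite{EM} filled gaps in this theory. For negative multinomial laws, Bernardoff \cite{Ber} gave a finite criterion.

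For a fixed $\alpha$, Br\"and\'en \cite{Br} showed that the $\alpha$-determinant is non-negative on all real positive semidefinite matrices exactly when $2/\alpha$ is an integer, and on all complex ones exactly when $1/\alpha$ is. Kogan and Marcus \cite{KM} and Eisenbaum \cite{E} obtained structural restrictions on the kernels of permanental vectors. These results do not decide existence for an arbitrary given kernel.

\smallskip
We answer Maunoury's question in the negative, for complex kernels as allowed in \cite{M}. For every $\alpha>0$, the question whether a polynomial is non-negative on $\N^r$ can be encoded in the existence of an $\alpha$-permanental process on a finite space (Theorem~\ref{th:universal}). Existence is therefore undecidable for rational $\alpha$, and it is not a semialgebraic condition for any $\alpha>0$. The same holds for real kernels when $\alpha$ lies in a certain interval containing $9/5$.

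For real kernels and $\alpha>2$ the answer is positive. On any space, the $\alpha$-determinants in the criterion of \cite{M} can then be replaced by single products along cycles (Theorem~\ref{th:real}). On a finite space, finitely many conditions remain.

Hilbert's tenth problem has been applied to other positivity questions, for instance by Hatami and Norine \cite{HN}; see also \cite{DGKN} for undecidability results on coefficientwise positivity. The difficulty here is that each variable occurs in only one row of a determinant, and that all the coefficients which do not take part in the encoding must be proved non-negative.

\smallskip
Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:det} contains the determinant identities that we need. In Section~\ref{sec:seed} we construct matrices whose generating series has exactly one negative coefficient, and in Section~\ref{sec:universal} we use them to encode polynomials. Section~\ref{sec:real} deals with real kernels and $\alpha>2$.

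\section{Preliminaries}\label{sec:prelim}

Throughout, $\alpha>0$, $\beta=1/\alpha$ and $\N=\{0,1,2,\dots\}$. We write $(a)_n=a(a+1)\cdots(a+n-1)$ and $a^{(n)}=a(a-1)\cdots(a-n+1)$. For formal power series, $F\succeq G$ means that all the coefficients of $F-G$ are non-negative, and $[\mm]F$ is the coefficient of the monomial $\mm$ in $F$.

For an $n\times n$ matrix $A$, put
\[
\det\nolimits_\alpha A=\sum_{\sigma\in\Sigma_n}\alpha^{n-\nu(\sigma)}\prod_{i=1}^n a_{i\sigma(i)},
\]
where $\nu(\sigma)$ counts the cycles of the permutation $\sigma$.

Let $E$ be a locally compact Polish space with a Radon measure $\lambda$. Let $K$ be the kernel, real or complex, of a locally trace class operator $\K$ on $L^2(E,\lambda)$. An $\alpha$-permanental process with kernel $K$ is a point process with correlation functions $\det_\alpha(K(x_i,x_j))_{i,j\le n}$. We allow the empty process. For a compact set $\Lambda$, let $\K_\Lambda$ be the compression of $\K$ to $L^2(\Lambda,\lambda)$, and let $J_\alpha^\Lambda$ be the kernel of $\J_\alpha^\Lambda=\K_\Lambda(\I+\alpha\K_\Lambda)^{-1}$. Kernels are defined through singular value expansions, as in \cite[Remark 13]{M}.

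We use the following results of \cite{M}.
\begin{itemize}
\item[(M1)] The process exists iff, for every compact $\Lambda$, $\Det(\I+\alpha\K_\Lambda)\ge1$ and
\[
\det\nolimits_\alpha(J_\alpha^\Lambda(x_i,x_j))_{i,j\le n}\ge0
\quad\text{for all $n$ and a.e. }(x_1,\dots,x_n)\in\Lambda^n
\]
(Theorem 1). In that case $\alpha\J_\alpha^\Lambda$ has spectral radius less than $1$ (Theorem 3).
\item[(M2)] The process exists and is infinitely divisible iff the same conditions hold with $\det_\alpha$ replaced by $\sum_{\nu(\sigma)=1}\prod_iJ_\alpha^\Lambda(x_i,x_{\sigma(i)})$ (Theorem 9).
\item[(M3)] If the inequalities in (M1) hold almost everywhere, there is a set $\Lambda'\subset\Lambda$ of full measure such that they hold at every point of $(\Lambda')^n$, for every $n$ (Lemma 14 and Remark 15).
\end{itemize}

When $E=\{1,\dots,d\}$ with the counting measure, $K$ is a matrix. We call it \emph{admissible} if the process exists. With $Z=\diag(z_1,\dots,z_d)$, this means that $\det(I+\alpha(I-Z)K)^{-\beta}$ is a probability generating function.

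For a $d\times d$ matrix $A$ and $n\in\N^d$, let $A[n]$ be obtained by repeating the $i$-th row and column $n_i$ times. Vere-Jones' expansion \cite{VJ} reads
\begin{equation}\label{eq:VJ}
F_A(z):=\det(I-ZA)^{-\beta}=\sum_{n\in\N^d}\beta^{n_1+\dots+n_d}\,\det\nolimits_\alpha A[n]\,\prod_{i=1}^d\frac{z_i^{n_i}}{n_i!}.
\end{equation}
We say that $A$ is \emph{$\beta$-positive} if $F_A\succeq0$. By \eqref{eq:VJ}, each coefficient of $F_A$ is a polynomial with non-negative coefficients in the entries of $A$.

\section{Main results}\label{sec:main}

Let $\V=\V_{r,D}$ be the space of real polynomials in $r$ variables, of degree at most $D$ in each variable. Put
\[
\mathcal A=\Big(\frac{3+\sqrt{17}}4,\ \frac{7+\sqrt{65}}8\Big]=(1.780\ldots,\ 1.882\ldots].
\]

\begin{theorem}\label{th:universal}
Let $\alpha>0$ and $r,D\ge1$. There exist an integer $d$, a neighbourhood $U$ of $0$ in $\V_{r,D}$, and an affine map $P\mapsto A_P$ from $\V_{r,D}$ to the complex $d\times d$ matrices, such that for every $P\in U$ we have $\|A_P\|<1$ and
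\[
K_P=\frac1\alpha A_P(I-A_P)^{-1}\ \text{ is admissible}\quad\Longleftrightarrow\quad P(n)\ge0\ \text{ for all }n\in\N^r.
\]
If $\alpha$ is rational, the affine map can be taken with coefficients in $\Q(i)$. If $\alpha\in\mathcal A$, it can be taken with real coefficients, and with rational ones if $\alpha$ is also rational.
\end{theorem}

\begin{corollary}\label{cor:undecidable}
Let $\alpha>0$ be rational and let $d$ be large enough, depending on $\alpha$. No algorithm decides whether a $d\times d$ matrix with entries in $\Q(i)$ is admissible. More precisely, this problem is $\Pi^0_1$-complete. If $\alpha\in\mathcal A$, the same is true for matrices with entries in $\Q$.
\end{corollary}

The class $\Pi_1^0$ consists of the complements of the recursively enumerable sets. Criterion (M1) places the problem in this class, so its logical form cannot be simplified.

\begin{corollary}\label{cor:curve}
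Let $\alpha>0$ and let $d$ be large enough, depending on $\alpha$. There is a complex $d\times d$ matrix $K(t)$, whose entries are rational functions of $t\ge0$, which is admissible iff $t\in\N$. If $\alpha\in\mathcal A$, it can be taken real.
\end{corollary}

Thus the set of admissible complex $d\times d$ matrices is not semialgebraic, nor definable in any o-minimal expansion of the real field. In particular, no bound $n\le n_0(\alpha,d)$ can be imposed in (M1).

\begin{theorem}\label{th:real}
Let $\alpha>2$ and let $K$ be the real kernel of a locally trace class operator on $L^2(E,\lambda)$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] An $\alpha$-permanental process with kernel $K$ exists.
\item[(ii)] Such a process exists and is infinitely divisible.
\item[(iii)] For every compact $\Lambda$, $\Det(\I+\alpha\K_\Lambda)\ge1$ and
\[
J_\alpha^\Lambda(x_1,x_2)J_\alpha^\Lambda(x_2,x_3)\cdots J_\alpha^\Lambda(x_n,x_1)\ge0
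\]
for all $n\ge1$ and a.e. $(x_1,\dots,x_n)\in\Lambda^n$.
\end{itemize}
\end{theorem}

No symmetry is assumed. In \cite[Theorem 10]{M}, condition (iii) characterizes infinite divisibility for real symmetric kernels.

\begin{corollary}\label{cor:finite}
For $\alpha>2$, a real matrix $K$ is admissible iff $I+\alpha K$ is invertible and $A=\alpha K(I+\alpha K)^{-1}$ satisfies:
\begin{itemize}
\item its spectral radius is less than $1$;
\item $a_{i_1i_2}a_{i_2i_3}\cdots a_{i_ni_1}\ge0$ for all $n\ge1$ and all distinct $i_1,\dots,i_n$.
\end{itemize}
\end{corollary}

\begin{remark}
Theorem~\ref{th:real} fails at $\alpha=2$. Every real positive semidefinite matrix of norm less than $1$ is then the matrix $A$ of an admissible kernel (a Cox process driven by a squared Gaussian vector), and it may have a negative cycle. By Corollary~\ref{cor:curve}, the assumption that $K$ is real cannot be dropped either.

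We do not know whether a finite criterion exists for real kernels when $\alpha\in(0,2]\setminus\mathcal A$. The kernels built in Theorem~\ref{th:universal} are not Hermitian, and the Hermitian case is also left open.
\end{remark}

\section{Determinant expansions}\label{sec:det}

\begin{lemma}\label{lem:exist}
Assume that $\det(I-ZA)\ne0$ when all $|z_i|\le1$, for instance that $\|A\|<1$. Then $K=\beta A(I-A)^{-1}$ is admissible iff $A$ is $\beta$-positive.
\end{lemma}

\begin{proof}
We have $I+\alpha(I-Z)K=(I-ZA)(I-A)^{-1}$. The candidate generating function is therefore $F_A(z)/F_A(1,\dots,1)$, and its Taylor series converges on the closed unit polydisc. If $F_A\succeq0$, it is a probability generating function. Conversely, if it is one, its constant term $1/F_A(1,\dots,1)$ is positive, and so $F_A\succeq0$.
\end{proof}

We view a matrix $B$ as a directed graph, with weight $B_{ij}$ on the arc $i\to j$ and variable $z_i$ at the vertex $i$. For column vectors $b,c$, the \emph{path series} of $(B,b,c)$ is
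\[
u=b^T(I-ZB)^{-1}Zc=\sum_{l\ge1}\ \sum_{i_1,\dots,i_l}b_{i_1}z_{i_1}B_{i_1i_2}z_{i_2}\cdots B_{i_{l-1}i_l}z_{i_l}c_{i_l}.
\]
The following standard identity replaces a vertex of one graph by another graph.

\begin{lemma}\label{lem:subst}
Let $u$ be the path series of $(B,b,c)$. Let $C$ be a square matrix, split into blocks according to its first index and the remaining indices $*$. Put
\[
A=\begin{pmatrix}B+C_{11}cb^T&c\,C_{1*}\\ C_{*1}b^T&C_{**}\end{pmatrix}.
\]
Then $F_A(z,z')=F_B(z)F_C(u,z')$. In particular, for a scalar $\xi$,
\begin{equation}\label{eq:rankone}
F_{B+\xi cb^T}=F_B\,(1-\xi u)^{-\beta}.
\end{equation}
\end{lemma}

\begin{proof}
We have $A=(B\oplus0)+(c\oplus I)\,C\,(b^T\oplus I)$. Factor $I-(ZB\oplus0)$ out of $I-(Z\oplus Z')A$ and use $\det(I-XY)=\det(I-YX)$. The result is $\det(I-ZB)\det(I-(u\oplus Z')C)$.
\end{proof}

A Schur complement gives the formula for eliminating a vertex $v$:
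\begin{equation}\label{eq:schur}
F_A(z_v,z')=(1-a_{vv}z_v)^{-\beta}\,F_{A_{**}+uA_{*v}A_{v*}}(z'),\qquad u=\frac{z_v}{1-a_{vv}z_v},
\end{equation}
where $*$ now stands for the indices other than $v$.

\section{Matrices with one negative coefficient}\label{sec:seed}

We call a $k\times k$ matrix $C$ a \emph{seed} if the following two conditions hold.
\begin{itemize}
\item The coefficient of $z_1\cdots z_k$ in $F_C$ is negative, and all the others are non-negative.
\item Writing the coefficient of $z_2\cdots z_k$ as $p(z_1)=p_0-p_1z_1+p_2z_1^2+p_3z_1^3+\cdots$, we have
\begin{equation}\label{eq:seed}
(\beta+1)p_1^2\le\beta p_0p_2.
\end{equation}
\end{itemize}

\begin{proposition}\label{prop:seed}
A seed exists for every $\beta>0$. If $\beta$ is rational, there is one with entries in $\Q(i)$.
\end{proposition}

The construction starts from the following expressions, where $a>0$ is small:
\[
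v=a+u,\qquad g=1-(2\beta+1)au+u^2,\qquad \Delta=(1-vy)(1-vz)-gyz.
\]
With $T=v+gz/(1-vz)$, we have $\Delta=(1-vz)(1-yT)$. Hence
\begin{equation}\label{eq:Delta}
\Delta^{-\beta}=\sum_{k\ge0}\frac{(\beta)_k}{k!}\,y^kT^k(1-vz)^{-\beta}.
\end{equation}
For $\delta\in\{0,\beta\}$, define polynomials in $u$ by
\begin{equation}\label{eq:fkj}
f^\delta_{k,j}=[z^j]\,T^k(1-vz)^{-\delta}=\sum_{l=0}^{\min(k,j)}c_l\,g^lv^{k+j-2l},\qquad c_l=\binom kl\frac{(\delta+l)_{j-l}}{(j-l)!}.
\end{equation}
Fix integers $h\ge2$ and $k_0$ with $h^2>2\beta+1$ and $k_0>h(2\beta+2)$. Given $M>0$, put
\[
w_i=u^{i-1}(1-Mau+u^2).
\]
Let $\mathcal C_n$ be the convex cone generated by all the monomials $u^i$, $i\ge0$, and by the $w_i$ with $i\ge n$. It is stable under multiplication by $u$ and by $v$, and it increases with $M$.

\begin{lemma}\label{lem:cone}
There exist $M,a_0>0$, depending only on $\beta$, such that for $0<a<a_0$:
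\begin{itemize}
\item $f^\beta_{k,j}\in\mathcal C_2$ for all $k\le k_0+1$ and all $j$, provided $(k,j)\ne(1,1)$;
\item $f^0_{k_0,j}\in\mathcal C_h$ for all $j$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider first a single polynomial $f=\sum_{l=0}^Lc_lg^lv^{N-2l}$, with constants $c_l\ge0$, $c_L>0$ and $r=N-2L\ge0$. Its degree in $u$ is $N$.

The lowest homogeneous part of $f$ in $(a,u)$ is $c_L(a+u)^r$. So for small $a$ the coefficients of $u^0,\dots,u^r$ are positive. At $a=0$, the coefficients of $u^r,u^{r+2},\dots,u^N$ are positive and the others vanish. Thus, for small $a$, negative coefficients can occur only at the exponents in
\[
S=\{r+1,r+3,\dots,N-1\}.
\]
The coefficient at such an exponent is $O(a)$, and its two neighbours have positive limits. We deduce the following test:
\begin{quote}
if $[u^i]\,\partial_af|_{a=0}>0$ for every $i\in S$ with $i<n$, then $f\in\mathcal C_n$ for $M$ large and $a$ small.
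\end{quote}
Indeed, $f-\eta\sum_{i\in S,\,i\ge n}w_i$ has non-negative coefficients if we choose $\eta>0$ small, then $M$ large, then $a$ small.

The test is automatically satisfied when $r\ge n-1$. It gives $g^lv\in\mathcal C_2$ and $g^lv^h\in\mathcal C_h$ for $l\le k_0+1$. By \eqref{eq:fkj} and stability under multiplication by $v$, this settles $f^\beta_{k,j}$ for all $j>k$, and $f^0_{k_0,j}$ for all $j\ge k_0+h$.

Finitely many polynomials remain. For them $L=\min(k,j)$ and $r=|k-j|$. Those with $\delta=\beta$ and $j<k$ pass the test because $r\ge1$, and $f^\beta_{0,0}=1$. For the others we use
\[
\frac{c_{l-1}}{c_l}=\frac{l(\delta+l-1)}{(k-l+1)(j-l+1)}.
\]
Differentiating \eqref{eq:fkj} and collecting terms gives
\[
\partial_af^\delta_{k,j}\big|_{a=0}=rc_Lu^{r-1}(1+u^2)^L+\sum_{l=1}^Llc_l\,d_l\,u^{k+j-2l+1}(1+u^2)^{l-1},
\]
where
\[
d_l=(\delta+l-1)\Big(\frac1{k-l+1}+\frac1{j-l+1}\Big)-(2\beta+1).
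\]
If $\delta=\beta$ and $k=j\ge2$, only $l=k$ contributes to $u^1$, and $d_k=2k-3>0$.

If $\delta=0$ and $k=k_0$, let $i\in S$ with $i<h$. Every $l$ that contributes to $u^i$ satisfies $k_0-l\le k_0+j-2l\le h-2$. Hence $d_l\ge(k_0-h)/h-(2\beta+1)>0$. The index $l=L$ does contribute, so the test is passed.
\end{proof}

We now look for a series $u$ which makes $w_2$ and $w_h$ harmless, but not $f^\beta_{1,1}$. For $\theta>0$ put
\[
m^\delta_k(n)=[x^n]\Big(\theta+\frac x{1-x}\Big)^k(1-x)^{-\delta},\qquad
R^\delta_k(n)=\frac{m^\delta_k(n)^2}{m^\delta_{k-1}(n)\,m^\delta_{k+1}(n)}.
\]

\begin{lemma}\label{lem:ratio}
Fix $k\ge1$ and $\delta\ge0$ with $k-1+\delta>0$. As $\theta\to0$,
\[
R^\delta_k(k)\sim\frac1{(k+1)(k-1+\delta)\theta},\qquad \sup_{n\ne k}R^\delta_k(n)=O(1).
\]
\end{lemma}

\begin{proof}
Put $e_j(n)=(\delta+j)_{n-j}/(n-j)!$ for $j\le n$. Then
\[
m^\delta_i(n)=\sum_{j\le\min(i,n)}\binom ij\theta^{i-j}e_j(n),\qquad e_{j-1}(n)=\frac{\delta+j-1}{n-j+1}\,e_j(n).
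\]
For $i\in\{k-1,k,k+1\}$, the sum is therefore equal to its last term times $1+O(\theta)$, uniformly in $n$.

For $n<k$, the powers of $\theta$ cancel in $R_k^\delta(n)$. For $n=k$, the three last terms are $k-1+\delta$, $1$ and $(k+1)\theta$. For $n>k$, the ratio of the last terms is
\[
\frac{(n-k+1)(k+\delta)}{(n-k)(k-1+\delta)},
\]
which is bounded in $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:seed}]
We have $2\beta<3(1+\beta)$ and $2\beta<h^2-1$. By Lemma~\ref{lem:ratio}, we can fix a rational $\theta>0$ such that $\Gamma=R^\beta_1(1)>1$ and
\[
\Gamma>\Gamma_0:=\max\Big(\sup_{n\ne1}R^\beta_1(n),\ \sup_nR^\beta_2(n),\ \sup_nR^0_h(n)\Big).
\]
For a large integer $q$, the inequalities
\begin{equation}\label{eq:choice}
\Gamma_0\Gamma^{q-1}<\frac{4(1+\beta)(1+\beta a^2)}{a^2}<\Gamma^q
\end{equation}
define a non-empty open interval of values $a>0$, on which $a^2=O(\Gamma^{-q})$. We can thus choose $q$ and $a$ satisfying \eqref{eq:choice}, $a<a_0$ and $M^2a^2\Gamma_0^q\le4$. The points of $\Q(i)$ are dense in the unit circle, so we can also require that $g=(u+\omega)(u+\bar\omega)$ with $\omega\in\Q(i)$, $|\omega|=1$. Then $a$ is rational if $\beta$ is.

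For $t>0$, substitute
\[
u=t\prod_{i=1}^q\Big(\theta+\frac{x_i}{1-x_i}\Big),\qquad\text{and put}\quad\Omega=\prod_{i=1}^q(1-x_i).
\]
The series $\Omega^{-\beta}\Delta^{-\beta}$ is of the form $F_C(x_1,\dots,x_q,y,z)$. To see this, let $u_0=t\theta^q$. Let $B$ be upper triangular, with $B_{ii}=1$ and $B_{ij}=\theta^{j-i-1}$ for $i<j$, and let $b_i=t\theta^{i-1}$, $c_i=\theta^{q-i}$. The path series of $(B,b,c)$ is $u-u_0$, and $F_B=\Omega^{-\beta}$. Now apply Lemma~\ref{lem:subst} to the matrix
\[
\begin{pmatrix}0&1&1\\1&a+u_0&\omega+u_0\\1&\bar\omega+u_0&a+u_0\end{pmatrix}.
\]

For $n\in\N^q$ we have
\[
M^\delta_k(n):=[x^n]\,u^k\Omega^{-\delta}=t^k\prod_{i=1}^qm^\delta_k(n_i).
\]
For $(k,\delta)=(2,\beta)$ or $(h,0)$, this gives $(M^\delta_k)^2\le\Gamma_0^q\,M^\delta_{k-1}M^\delta_{k+1}$, and hence
\[
Ma\,M_k^\delta\le2\big(M^\delta_{k-1}M^\delta_{k+1}\big)^{1/2}\le M^\delta_{k-1}+M^\delta_{k+1}.
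\]
So $w_2\Omega^{-\beta}\succeq0$ and $w_h\succeq0$ as series in $x$. Since $u\succeq0$, we get $f\Omega^{-\beta}\succeq0$ for $f\in\mathcal C_2$, and $f\succeq0$ for $f\in\mathcal C_h$.

By Lemma~\ref{lem:cone}, $T^{k_0}\succeq0$, and $T^k(1-vz)^{-\beta}\Omega^{-\beta}\succeq0$ for $2\le k\le k_0+1$. Multiplying by powers of $T^{k_0}$ extends the second inequality to all $k\ge2$. The lemma also covers $k=0$, and $k=1$ apart from the coefficient of $z$. By \eqref{eq:Delta}, negative coefficients of $F_C$ can occur only in
\[
[yz]F_C=\beta f^\beta_{1,1}\Omega^{-\beta}=\beta\big((1+\beta a^2)-au+(1+\beta)u^2\big)\Omega^{-\beta}.
\]
The coefficient of $x^n$ in this series is a quadratic polynomial in $t$. Its discriminant has the sign of
\[
a^2\prod_{i=1}^qR^\beta_1(n_i)-4(1+\beta)(1+\beta a^2).
\]
By \eqref{eq:choice}, the coefficient is positive for all $t$ when $n\ne(1,\dots,1)$, and it has two distinct positive roots when $n=(1,\dots,1)$.

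Let $t$ decrease to the smaller root. Then $p_1$ tends to $0$ through positive values, while $p_0$ and $p_2$ have positive limits. Any rational $t$ slightly above this root gives a seed.
\end{proof}

The real seed comes from the function $(1-x-y-z+4xyz)^{-\beta}$. Askey and Gasper \cite{AG} showed that its coefficients are non-negative for $\beta\ge(\sqrt{17}-3)/2$, and Gillis, Reznick and Zeilberger \cite{GRZ} gave an elementary proof. We use their method, a recurrence with positive coefficients, just below that threshold.

\begin{proposition}\label{prop:realseed}
If $\alpha\in\mathcal A$, the $3\times3$ matrix $C$ with diagonal entries $1$ and off-diagonal entries $-1$ is a seed.
\end{proposition}

\begin{proof}
The assumption means that $\beta^2+3\beta-2<0\le\beta^2+7\beta-4$. In particular $1/2<\beta<9/16$. The polynomial $\det(I-ZC)=1-x-y-z+4xyz$ is multiplied by $-(1+2y)$ under the operator
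\[
\partial_x-(x\partial_x-y\partial_y+z\partial_z)-2y(x\partial_x+y\partial_y-z\partial_z).
\]
Hence the coefficients $c_{l,m,n}$ of $F_C$, which are symmetric in their indices, satisfy
\begin{equation}\label{eq:rec}
l\,c_{l,m,n}=(\beta+l-1-m+n)\,c_{l-1,m,n}+2(\beta+l+m-2-n)\,c_{l-1,m-1,n}.
\end{equation}
They are positive when one index is $0$. Expanding $F_C$ to first order in $z$ gives, for $l,m\ge1$,
\[
c_{l,m,1}=\frac{(\beta)_{l+m-1}}{l!\,m!}\big((\beta+l+m-1)(\beta+l+m)-4lm\big).
\]
So $c_{1,1,1}$, $c_{2,1,1}$ and $c_{2,2,1}$ have the signs of $\beta^2+3\beta-2<0$, $\beta^2+5\beta-2>0$ and $\beta^2+7\beta-4\ge0$.

For every other triple $l\ge m\ge n\ge1$, both multipliers on the right of \eqref{eq:rec} are positive and $c_{1,1,1}$ does not appear there. By induction on $l+m+n$, only $c_{1,1,1}$ is negative. Finally,
\begin{align*}
p_0&=\beta(\beta+1),\\
p_1&=\beta(2-3\beta-\beta^2)\le\beta(4\beta-2)<\beta/4,\\
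p_2&=\tfrac12\beta(\beta+1)(\beta^2+5\beta-2)\ge\beta(\beta+1)(1-\beta)>\beta(\beta+1)/4,
\end{align*}
and \eqref{eq:seed} follows.
\end{proof}

\section{$\alpha$-permanental processes on a finite space ($\alpha>0$)}\label{sec:universal}

Fix a seed $C$, with its series $p$. Put
\[
\mu=\frac{\beta p_0}{p_1},\qquad \ell_k=\frac{p_k\mu^k}{p_0(\beta)_k}\ge0\quad(k\ge2).
\]
Condition \eqref{eq:seed} says that $\ell_2\ge1$. For a polynomial $f(\xi)$, define
\[
\LL f=f(1)-f'(1)+\sum_{k\ge2}\ell_k\,\frac{d^kf}{d\xi^k}(1).
\]
We apply $\LL$ coefficientwise to series whose coefficients are polynomials in $\xi$.

\begin{lemma}\label{lem:reduction}
Assume that $b$, $c$ and $B+cb^T$ have non-negative entries. Let $A$ be the matrix that Lemma~\ref{lem:subst} associates with $(B+cb^T,\mu b,c)$ and $C$. Then $A$ is $\beta$-positive iff $\LL F_{B+\xi cb^T}\succeq0$.
\end{lemma}

\begin{proof}
Let $\tilde B=B+cb^T$ and let $u$ be the path series of $(\tilde B,\mu b,c)$. We have $F_A=F_{\tilde B}F_C(u,z')$, with $u\succeq0$ and $F_{\tilde B}\succeq0$. Since $C$ is a seed, $F_A\succeq0$ iff $p(u)F_{\tilde B}\succeq0$.

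By \eqref{eq:rankone}, $F_{B+\xi cb^T}=F_{\tilde B}\,(1-(\xi-1)u/\mu)^{-\beta}$. Its $k$-th derivative at $\xi=1$ is $(\beta)_k\mu^{-k}u^kF_{\tilde B}$. Therefore $p(u)F_{\tilde B}=p_0\,\LL F_{B+\xi cb^T}$.
\end{proof}

\begin{lemma}\label{lem:Q}
For $0<\kappa<1$, put $Q(j,n)=\LL\big((\xi-\kappa)^j\xi^n\big)$, and let $q_0=2\ell_2-1>0$. Then:
\begin{itemize}
\item $Q(1,0)=-\kappa$, $Q(0,1)=0$, and $Q(j,n)\ge0$ whenever $(j,n)\ne(1,0)$;
\item $Q(0,2)=Q(1,1)=q_0$ and $Q(2,0)=q_0+\kappa^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The values for $j+n\le2$ are computed directly. Let $f=\prod_i(\xi-\kappa_i)$ have at least two factors, with $\kappa_i\in\{0,\kappa\}$, and put $\pi_i=1/(1-\kappa_i)\ge1$. Then
\[
\frac{f''(1)}{f(1)}=\sum_{i\ne i'}\pi_i\pi_{i'}\ge\sum_i\pi_i=\frac{f'(1)}{f(1)},
\]
and all the derivatives of $f$ at $1$ are non-negative. As $\ell_2\ge1$, we get $\LL f\ge f(1)>0$.
\end{proof}

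The next lemma provides enough free parameters to reach every polynomial. It is in the spirit of Valiant's universality of the permanent \cite{Val}, but we need positive entries and a single rank-one block for each variable.

\begin{lemma}\label{lem:span}
Let $r,D\ge1$. There is an $m\times m$ matrix
\[
X(u)=X^0+\sum_{v=1}^ru_v\,\mathbf 1_{\mathsf R_v}\mathbf 1_{\mathsf C_v}^T
\]
with the following properties. The entries of $X^0$ are positive rationals. Each $\mathsf R_v$ is a set of $D$ rows not containing row $1$, and each $\mathsf C_v$ is a set of $D$ columns. The permanents $\Pi_j(u)$ of the matrices obtained by deleting row $1$ and column $j$, $1\le j\le m$, span $\V_{r,D}$.
\end{lemma}

\begin{proof}
The $\Pi_j$ belong to $\V$, since $u_v$ occurs in $D$ rows. The spanning property is the non-vanishing of some minor, which is a polynomial in the entries of $X^0$. Positive rational matrices are Zariski dense, so it is enough to find one complex $X^0$ for which the $\Pi_j$ span the complexification of $\V$.

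Put $N=rD$ and $\mathsf K=\{0,\dots,D\}^r$. The columns are divided into disjoint sets: $\mathsf C_v$ and $\mathsf C'_v$, of size $D$, for $v\le r$, and $\mathsf D_k$, of size $N$, for $k\in\mathsf K$. For each $k$, choose a set $\mathsf J_k$ consisting of $D-k_v$ elements of $\mathsf C_v$ and $k_v$ elements of $\mathsf C'_v$, for every $v$. Thus $|\mathsf J_k|=N$.

We write a row as a linear form in variables $y_j$ indexed by the columns, and set $y(S)=\sum_{j\in S}y_j$ and $y^S=\prod_{j\in S}y_j$. Row $1$ is arbitrary. The other rows are:
\begin{itemize}
\item for each $v$, $D$ rows equal to $u_v\,y(\mathsf C_v)+y(\mathsf C'_v)$, which form $\mathsf R_v$;
\item for each $k$, the $N$ rows $y(\mathsf D_k)-\zeta y(\mathsf J_k)$, where $\zeta^N=1$;
\item $N-1$ rows equal to $y(\bigcup_k\mathsf D_k)$.
\end{itemize}
There are $m=2N+N(D+1)^r$ rows and as many columns. The permanent $\Pi_j$ is the coefficient of $\prod_{j'\ne j}y_{j'}$ in the product of the listed forms.

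Modulo the squares of the variables, the product of the rows attached to $k$ is $N!\,(y^{\mathsf D_k}-y^{\mathsf J_k})$. Let $j\in\mathsf D_k$. Since column $j$ is missing, these rows must supply $y^{\mathsf J_k}$. The rows $\mathsf R_v$ must then cover the other $N$ columns of $\bigcup_v(\mathsf C_v\cup\mathsf C_v')$, which gives the factor $\prod_vD!\,u_v^{k_v}$. For every $k'\ne k$, the rows attached to $k'$ must supply $y^{\mathsf D_{k'}}$, and the last $N-1$ rows cover $\mathsf D_k\setminus\{j\}$. So $\Pi_j$ is a non-zero multiple of $u^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:universal}]
We build a graph for which the series in Lemma~\ref{lem:reduction} can be negative only at one monomial. We then adjust the coefficient of that monomial, which will be a polynomial in $u_1,\dots,u_r$. Until Step 5, the $u_v$ are indeterminates, and $\succeq$ refers to them as well.

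\medskip\noindent\emph{Step 1: the graph.}
Let $X(u)$ be given by Lemma~\ref{lem:span}. The parameters are small numbers $\tau,\eps,\kappa>0$, a vector $\gamma\in[0,\infty)^m$, and
\[
\varrho=\frac{8(\beta+m)^2}{\beta(\beta+1)}.
\]
There are two special vertices $e,e'$, together with $m$ \emph{left cells} and $m$ \emph{right cells}. Each cell $\iota$ has a first, a middle and a last vertex, with variables $x_\iota,y_\iota,z_\iota$. The matrix $B$ has the following arcs:
\begin{itemize}
\item in each cell, first $\to$ middle and middle $\to$ last with weight $1$, and first $\to$ last with weight $\tau$;
\item from the last vertex of left cell $i$ to the first vertex of right cell $j$, with weight $X_{ij}(u)$;
\item \emph{return arcs} of weight $1$, from $e'$ and from the last vertex of each right cell, to $e$ and to the first vertex of each left cell;
\item the arc $e\to e'$, with weight $-\kappa$.
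\end{itemize}
The vectors $b$ and $c$ are given by the table below.
\begin{center}
\begin{tabular}{c|ccc|ccc|cc}
&\multicolumn{3}{c|}{left cell $i$}&\multicolumn{3}{c|}{right cell $j$}&&\\
&first&middle&last&first&middle&last&$e$&$e'$\\\hline
$b$&$0$&$\eps$&$\eps$&$\eps\gamma_j$&$\eps$&$\eps$&$\eps\varrho$&$1$\\
$c$&$\eps$&$\eps$&$\eps\mathbf 1_{i=1}$&$\eps$&$\eps$&$0$&$1$&$\eps$
\end{tabular}
\end{center}

The $(e,e')$ entry of $B+\xi cb^T$ is $\xi-\kappa$. All the other entries are polynomials in $\xi$ and $u$ with non-negative coefficients. Expanding \eqref{eq:VJ} with the $(e,e')$ entry kept as a separate factor, we get
\[
F_{B+\xi cb^T}=\sum_{j,n\ge0}(\xi-\kappa)^j\xi^nH_{j,n},
\]
where the series $H_{j,n}\succeq0$ do not depend on $\kappa$. Put $H_2=H_{2,0}+H_{1,1}+H_{0,2}$. By Lemma~\ref{lem:Q}, for $\kappa<1$,
\begin{equation}\label{eq:lower}
\Phi:=\LL F_{B+\xi cb^T}=\sum_{j,n}Q(j,n)H_{j,n}\ \succeq\ -\kappa H_{1,0}+q_0H_2.
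\end{equation}

\medskip\noindent\emph{Step 2: the series $H_{1,0}$ and $H_2$.}
Let $B_0$ be $B$ without the arc $e\to e'$. Put $\varphi_\iota=x_\iota(y_\iota+\tau)z_\iota$, and
\[
S=\sum_{i\text{ left}}\ \sum_{j\text{ right}}\varphi_iX_{ij}(u)\varphi_j,\qquad G=\frac1{1-S}.
\]
The return arcs form a matrix of rank one, and $B_0$ has no cycle once they are removed. So \eqref{eq:rankone} gives $F_{B_0}=G^\beta$. The paths from $e'$ to $e$ in $B_0$ sum to $z_ez_{e'}G$. By \eqref{eq:rankone} again,
\begin{equation}\label{eq:H}
H_{1,0}=\beta z_ez_{e'}G^{\beta+1},\qquad H_2=\frac{\beta(\beta+1)}2\,T^2G^\beta,
\end{equation}
where $T$ now denotes the path series of $(B_0,b,c)$.

We introduce three sums over the paths inside the cells that use no return arc:
\begin{itemize}
\item $V$ sums all such paths, with initial weight $b/\eps$ and final weight $c/\eps$;
\item $W$ sums those ending at the last vertex of a right cell, with initial weight $b/\eps$;
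\item $Y$ sums those starting at the first vertex of a left cell, with final weight $c/\eps$.
\end{itemize}
Cutting a path at its return arcs gives
\[
T=\eps^2V+\eps\varrho z_e+\eps z_{e'}+(z_{e'}+\eps W)\,G\,(z_e+\eps Y).
\]
Consequently
\begin{equation}\label{eq:H2}
[z_ez_{e'}]H_2=\beta(\beta+1)\eps^2\Big(\varrho\,G^\beta+(V+\varrho Y+W)G^{\beta+1}+2WYG^{\beta+2}\Big).
\end{equation}

\medskip\noindent\emph{Step 3: isolating one monomial.}
By \eqref{eq:lower} and \eqref{eq:H}, $\Phi$ can have negative coefficients only at monomials $z_ez_{e'}\mm$, times monomials in $u$, where
\[
\mm=\prod_\iota x_\iota^{s_\iota}y_\iota^{s_\iota-k_\iota}z_\iota^{s_\iota},\qquad 0\le k_\iota\le s_\iota,\qquad\sum_{\iota\text{ left}}s_\iota=\sum_{\iota\text{ right}}s_\iota=:L.
\]
Fix such an $\mm$, and let $N_\mm=[\mm]G^{\beta+1}$. It is a polynomial with non-negative coefficients in the entries of $X$. Write $\partial_\gamma=\sum_j\gamma_j\,\partial/\partial X_{1j}$. We compute the coefficient of $\mm$ in each term of \eqref{eq:H2}.

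There are four \emph{layers}: the first vertices of the left cells, their last vertices, the first vertices of the right cells, and their last vertices. Each term of $S$ contains one vertex of each layer, and $\mm$ has degree $L$ in each layer.

First, $[\mm]G^\beta=\beta N_\mm/(\beta+L)$, because only $S^L$ contributes.

Next, each term of $Y$ meets the first layer and not the fourth, and each term of $W$ meets the fourth and not the first. So $[\mm]YG^{\beta+1}=[\mm]WG^{\beta+1}=0$.

No term of $V$ meets the first layer. A term of $V$ that contributes can therefore meet no layer at all, and it is a single middle vertex. Since $[y^{s-k}](y+\tau)^s=\binom sk\tau^k$,
\[
[\mm]VG^{\beta+1}=N_\mm\sum_\iota\frac{\tau(s_\iota-k_\iota)}{k_\iota+1}.
\]

Finally, a term of $WY$ that contributes must contain exactly one vertex of each layer. The path in $Y$ covers the first one, two or three layers, and the path in $W$ covers the others. In the case of two layers, these terms sum to $\partial_\gamma S$. In the other two cases, the $Y$ path ends in the cell where the $W$ path starts, because $x_\iota$ and $z_\iota$ have equal exponents in $\mm$ and in the terms of $S$. These terms sum to
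\[
\sum_\iota x_\iota(1+y_\iota)^2z_\iota\,\frac{\partial S}{\partial\varphi_\iota}.
\]
Using $(\beta+1)G^{\beta+2}\,\partial S=\partial G^{\beta+1}$, we obtain
\[
(\beta+1)\,[\mm]WYG^{\beta+2}=\partial_\gamma N_\mm+N_\mm\sum_\iota\chi(s_\iota,k_\iota),
\]
where
\[
\chi(s,k)=\frac{[y^{s-k}]\,s(1+y)^2(y+\tau)^{s-1}}{[y^{s-k}]\,(y+\tau)^s}=\frac k\tau+2(s-k)+\frac{\tau(s-k)(s-k-1)}{k+1}.
\]

Altogether,
\begin{equation}\label{eq:Psi}
[z_ez_{e'}\mm]H_2=2\beta\eps^2\big(\Psi(\mm)N_\mm+\partial_\gamma N_\mm\big),
\end{equation}
with
\[
\Psi(\mm)=\frac{4(\beta+m)^2}{\beta+L}+\sum_\iota\Big(\frac{(\beta+1)\tau(s_\iota-k_\iota)}{2(k_\iota+1)}+\chi(s_\iota,k_\iota)\Big).
\]
If some $k_\iota\ge1$, then $\Psi(\mm)\ge1/\tau$. If all $k_\iota=0$, then
\[
\Psi(\mm)=4\beta+8m+\frac{4(L-m)^2}{\beta+L}+\tau(\beta+1)L+\tau\sum_\iota s_\iota(s_\iota-1).
\]
Let $\mm_*=\prod_\iota x_\iota y_\iota z_\iota$, so that $\Psi(\mm_*)=4\beta+8m+\tau(\beta+1)m$. The term $4(L-m)^2/(\beta+L)$ is bounded away from $0$ for integers $L\ne m$. If $L=m$ and the $s_\iota$ are not all equal to $1$, one of them is at least $2$. We can therefore fix a rational $\tau>0$ so small that
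\[
\Psi(\mm)\ge\Psi(\mm_*)+2\tau\qquad\text{for all }\mm\ne\mm_*.
\]
We set
\[
\kappa=2q_0\eps^2(\Psi(\mm_*)+\tau),
\]
and take $\eps$ small enough that $\kappa<1$. By \eqref{eq:H} and \eqref{eq:Psi},
\begin{equation}\label{eq:main}
[z_ez_{e'}\mm]\big(-\kappa H_{1,0}+q_0H_2\big)=2\beta q_0\eps^2\Big(\big(\Psi(\mm)-\Psi(\mm_*)-\tau\big)N_\mm+\partial_\gamma N_\mm\Big).
\end{equation}
It follows that, for every $\gamma\in[0,\infty)^m$, the coefficient in $\Phi$ of each monomial in the vertex variables other than $z_ez_{e'}\mm_*$ is a polynomial in $u$ with non-negative coefficients.

\medskip\noindent\emph{Step 4: the remaining coefficient.}
By \eqref{eq:VJ}, the coefficient of $z_ez_{e'}\mm_*$ in $F_{B+\xi cb^T}$ is a finite sum over the permutations of the vertex set. In each term, an arc $i\to i'$ carries either an entry of $B_0$, or $c_ib_{i'}$ times $\xi$ or $\xi-\kappa$. We make three observations.
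\begin{itemize}
\item The coefficient belongs to $\V$ as a polynomial in $u$, since $u_v$ occurs in $D$ rows.
\item It is affine in $\gamma$. Indeed, $c$ vanishes at the last vertices of the left cells $2,\dots,m$. Their outgoing arcs must be entries of $X$, and these arcs enter $m-1$ of the $m$ first vertices of the right cells. So at most one factor $\gamma_j$ occurs.
\item A term of $H_{j,n}$ contains $2(j+n)$ entries of $b$ and $c$. All but at most two of them, namely $c_e$ and $b_{e'}$, are multiples of $\eps$. So the terms with $j+n\ge3$ are divisible by $\eps^4$.
\end{itemize}
The series $H_{0,0}$ and $H_{2,0}$ do not contribute to this coefficient. By Lemma~\ref{lem:Q}, the terms with $j+n\le2$ therefore contribute exactly \eqref{eq:main}. Moreover,
\[
N_{\mm_*}=(\beta+1)_m\per X=(\beta+1)_m\sum_jX^0_{1j}\Pi_j.
\]
Hence $[z_ez_{e'}\mm_*]\Phi=2\beta q_0(\beta+1)_m\,\eps^2\,\Theta_\eps(\gamma)$, where
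\[
\Theta_\eps(\gamma)=\sum_{j=1}^m(\gamma_j-\tau X^0_{1j})\Pi_j+\eps^2\mathcal E_\eps(\gamma),
\]
and $\mathcal E_\eps:\R^m\to\V$ is an affine map whose coefficients are polynomials in $\eps$.

Choose a basis of $\V$ among the $\Pi_j$, and freeze $\gamma_j=\tau X^0_{1j}$ for the other indices. On the resulting affine subspace, $\Theta_0$ is a bijection onto $\V$, and $\Theta_0^{-1}(0)=(\tau X^0_{1j})_j$ has positive entries. Both properties persist for a small rational $\eps>0$, which we now fix. We obtain an affine map $\Theta_\eps^{-1}:\V\to\R^m$ whose values have positive entries near $0$.

\medskip\noindent\emph{Step 5: from coefficients to values.}
Let $\hat B$ be obtained from $B$ by replacing $X(u)$ with $X^0$ and adding $r$ vertices. The $v$-th new vertex has variable $t_v$ and a loop of weight $1$. It receives arcs of weight $1$ from the last vertices of the left cells in $\mathsf R_v$, and it sends arcs of weight $1$ to the first vertices of the right cells in $\mathsf C_v$. Extend $b$ and $c$ by zero. By \eqref{eq:schur},
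\[
\LL F_{\hat B+\xi cb^T}=\prod_{v=1}^r(1-t_v)^{-\beta}\ \Phi\Big|_{u_v=t_v/(1-t_v)}.
\]
Let $f\mapsto\hat f$ be the linear automorphism of $\V$ that sends $u^k$ to the polynomial $n\mapsto\prod_vn_v^{(k_v)}/(\beta)_{k_v}$. The identity
\[
[t^n]\,t^k(1-t)^{-\beta-k}=\frac{(\beta)_n}{n!}\,\frac{n^{(k)}}{(\beta)_k}
\]
shows that the coefficient of $z_ez_{e'}\mm_*t^n$ in $\LL F_{\hat B+\xi cb^T}$ is a positive multiple of $\widehat{\Theta_\eps(\gamma)}(n)$. All the other coefficients are non-negative, by Step 3.

Given $P\in\V$, let $\gamma=\Theta_\eps^{-1}(f)$, where $\hat f=P$. For $P$ in a bounded neighbourhood $U$ of $0$, the vector $\gamma$ has positive entries, and Lemma~\ref{lem:reduction} applies to $(\hat B,b,c)$. It gives a matrix that is affine in $b$, hence in $P$, and that is $\beta$-positive iff $P\ge0$ on $\N^r$. Multiplying this matrix by a small positive rational constant does not affect $\beta$-positivity, and gives $A_P$ with $\|A_P\|<1$ on $U$. Lemma~\ref{lem:exist} now proves the stated equivalence.

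Apart from the entries of the seed, all the constants in the construction are real. They are rational when $\beta$ is rational and the seed has entries in $\Q(i)$. The last assertions of the theorem therefore follow from Propositions~\ref{prop:seed} and~\ref{prop:realseed}.
\end{proof}

Adding zero rows and columns to a kernel does not affect admissibility. So it suffices to prove each of the two corollaries for one value of $d$.

\begin{proof}[Proof of Corollary~\ref{cor:undecidable}]
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Mat}, every recursively enumerable set $\mathcal S\subset\N$ has the form
\[
\mathcal S=\{a\in\N:\ \Xi(a,n)=0\text{ for some }n\in\N^r\}
\]
for a polynomial $\Xi$ with integer coefficients. Take $\mathcal S$ complete among such sets. The polynomials $P_a=\Xi(a,\cdot)^2-1$ lie in a fixed space $\V_{r,D}$, and $P_a\ge0$ on $\N^r$ iff $a\notin\mathcal S$.

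Fix the affine map of Theorem~\ref{th:universal} and a ball of rational radius about $0$ contained in $U$. From $a$ we can compute a positive rational multiple $P$ of $P_a$ lying in this ball, and then the matrix $K_P$. It is admissible iff $a\notin\mathcal S$. This proves hardness. The problem belongs to $\Pi^0_1$ because (M1) is a computable list of decidable conditions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:curve}]
Take $r=1$ and $D=2$. For a small constant $\eta>0$, the polynomials
\[
P_t(n)=\eta\,\frac{(n-t)(n-t-1)}{1+t^2},\qquad t\ge0,
\]
all belong to $U$. The polynomial $P_t$ is non-negative on $\N$ iff the interval $(t,t+1)$ contains no integer, that is, iff $t\in\N$. Put $K(t)=K_{P_t}$.
\end{proof}

\section{Real kernels and infinite divisibility ($\alpha>2$)}\label{sec:real}

We use a result of Scott and Sokal \cite[Corollary 1.10]{SS}: for $\beta>0$, the function $(x_1x_2+x_1x_3+x_2x_3)^{-\beta}$ is completely monotone on $(0,\infty)^3$ iff $\beta\ge1/2$. Shortening a negative cycle is a familiar step in the study of infinite divisibility, and the elimination argument for three points below follows Kogan and Marcus \cite[Lemmas 2.5 and 5.1]{KM}.

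\begin{proposition}\label{prop:gap}
Let $0<\beta<1/2$. A real matrix $A$ is $\beta$-positive iff $a_{i_1i_2}\cdots a_{i_ni_1}\ge0$ for all $n\ge1$ and all distinct $i_1,\dots,i_n$.
\end{proposition}

\begin{proof}
Every closed walk splits into simple cycles. So the condition makes every term of $\det_\alpha A[n]$ non-negative, and it is sufficient.

For the converse, note that a $\beta$-positive matrix has non-negative diagonal entries, and that the following operations preserve $\beta$-positivity.
\begin{itemize}
\item[(a)] Multiplying the rows by positive numbers.
\item[(b)] Adding $\eta\ge0$ to a diagonal entry $a_{vv}$. This replaces $z_v$ by $z_v/(1-\eta z_v)$ in $F_A$ and multiplies the result by $(1-\eta z_v)^{-\beta}$.
\item[(c)] Passing from $A$ to $A_{**}+uA_{*v}A_{v*}$, for any $u\ge0$. Indeed, in \eqref{eq:schur} the coefficient of each monomial in $z'$ is a power series in $z_v$ with non-negative coefficients. It converges for $0\le z_v<1/a_{vv}$, and on this interval $u$ takes every value in $[0,\infty)$.
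\end{itemize}

Let $A$ be a real $\beta$-positive matrix with a negative cycle, of the smallest possible size $d$. By (c) with $u=0$, the cycle visits every index, and we may take it to be $1\to2\to\dots\to d\to1$. Clearly $d\ne1$. If $d=2$, (c) gives $a_{11}+ua_{12}a_{21}\ge0$ for all $u\ge0$, which is impossible. So $d\ge3$.

With indices taken modulo $d$, we claim that
\begin{equation}\label{eq:chord}
a_{i,i+2}\,a_{i,i+1}\,a_{i+1,i+2}<0\qquad\text{for every }i.
\end{equation}
Otherwise, apply (c) with $v=i+1$ and a small $u>0$. The new entry $(i,i+2)$ has the sign of $a_{i,i+1}a_{i+1,i+2}$, and the other arcs of the cycle keep their signs. This gives a smaller counterexample, and the claim follows.

If $d\ge4$, replace $1\to2\to3$ by $1\to3$, and $3\to4\to5$ by $3\to5$. By \eqref{eq:chord}, the result is a negative cycle of length $d-2$, which contradicts minimality. Thus $d=3$. By \eqref{eq:chord} and minimality, $a_{ij}a_{ji}>0$ for $i\ne j$.

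Applying (c) with $v=2$, we get
\[
(a_{13}+ua_{12}a_{23})(a_{31}+ua_{32}a_{21})\ge0\qquad\text{for all }u\ge0.
\]
By \eqref{eq:chord}, the first factor changes sign at some $u>0$. The second factor must vanish at the same point, so $a_{12}a_{23}a_{31}=a_{13}a_{32}a_{21}$.

Using (a), we may assume that $a_{ij}a_{ji}=1$ for $i\ne j$. Both cycles of length three then have weight $-1$. Using (b), we may assume that all the diagonal entries equal $s-1$ for some $s\ge3$. Then $F_A=F_{A'}$, where $A'=sI-\mathbf 1\mathbf 1^T$ has norm $s$. The series $F_{A'}\succeq0$ converges for $|z_i|<1/s$, and
\[
\det(I-ZA')=\prod_i(1-sz_i)+\sum_iz_i\prod_{j\ne i}(1-sz_j).
\]
Put $z_i=e^{-\eps x_i}/s$. The functions $\eps^{2\beta}F_{A'}(z)$ are completely monotone in $x\in(0,\infty)^3$. As $\eps\to0$, they converge locally uniformly, with all their derivatives, to $s^\beta(x_1x_2+x_1x_3+x_2x_3)^{-\beta}$. This limit is completely monotone, which contradicts $\beta<1/2$.
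\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:real}]
By (M2), (iii) implies (ii), and (ii) clearly implies (i).

Assume (i) and fix a compact set $\Lambda$. The determinant inequality is part of (M1). The kernel $J_\alpha^\Lambda$ is real. Let $\Lambda'$ be given by (M3), take $x_1,\dots,x_n\in\Lambda'$, and put $A=(J_\alpha^\Lambda(x_i,x_j))_{i,j\le n}$. For every multi-index $k$, the matrix $A[k]$ is of the same form, with repeated points. So $\det_\alpha A[k]\ge0$, and $A$ is $\beta$-positive. Since $\beta<1/2$, Proposition~\ref{prop:gap} gives $a_{12}a_{23}\cdots a_{n1}\ge0$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The conditions are necessary by (M1) and Theorem~\ref{th:real}, applied with $\Lambda=E$.

Conversely, assume that they hold, and let $|A|=(|a_{ij}|)$. Since all the cycle products are non-negative, $\det(I-ZA)=\det(I-Z|A|)$. In particular $|A|$ has the same spectral radius as $A$. The spectral radius of $Z|A|$ is therefore less than $1$ when all $|z_i|\le1$, and the determinant does not vanish there. Finally $F_A=F_{|A|}\succeq0$, and Lemma~\ref{lem:exist} applies.
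\end{proof}

\end{document}
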